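# Optimal rates for Lipschitz functions of a bandable covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Yuan (2012) showed that block thresholding estimates a bandable covariance matrix $\Sigma$ and its inverse adaptively, at the optimal rate under the spectral norm. We study how far this extends to other matrix functions $f(\Sigma)$. The data are $n$ Gaussian vectors, the decay rate is $\alpha$, and the dimension satisfies $n^\beta\le p\le\exp(n^{1/(2\alpha+1)})$ for a fixed $\beta>1/(2\alpha+1)$. For $\alpha>1$ the usual rate $n^{-2\alpha/(2\alpha+1)}$ can be unattainable. If $f$ is piecewise smooth with a kink inside the permitted spectrum, the minimax risk is larger by a factor of exact order $(\log\log n)^2$. For the worst Lipschitz function the factor is $(\log n)^2$. Plugging in the block thresholding estimator attains both rates adaptively. For $\alpha<1$ the factors disappear: a new estimator, which uses $\alpha$, attains the usual rate for every Lipschitz $f$. The plug-in estimator still pays both factors when $\log p=o(n^{1/(2\alpha+1)})$. The case $\alpha=1$ is left open.

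*Key words:* adaptive estimation, block thresholding, covariance matrix, minimax lower bound, operator Lipschitz function, Schur multiplier, spectral norm.

## 1. Introduction

A covariance matrix is often estimated for the sake of some function of it. Discriminant analysis uses the inverse, and whitening uses the inverse square root. Other functions of interest have corners. The matrix $(\Sigma-\tau I)_+$ is the part of $\Sigma$ above a noise floor $\tau$, and $\max(\Sigma,\tau)^{-1}$ is the precision matrix after small eigenvalues have been raised to $\tau$. Here and below, $f(A)$ is obtained by applying $f$ to the eigenvalues of the symmetric matrix $A$.

Suppose that $X^{(1)},\dots,X^{(n)}$ are independent $N(\mu,\Sigma)$ vectors in $\mathbb R^p$. We work with the bandable class of Bickel and Levina (2008),
$$
\mathcal C_\alpha=\Big\{\Sigma:\ \max_j\sum_{i:|i-j|\ge s}|\sigma_{ij}|\le Ms^{-\alpha}\ \ \forall s\ge1,\quad M_0^{-1}I\preceq\Sigma\preceq M_0I\Big\},
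$$
where $\alpha,M>0$ and $M_0>1$ are fixed. Write
$$
K=n^{1/(2\alpha+1)},\qquad \rho=n^{-\alpha/(2\alpha+1)}=K^{-\alpha}=\sqrt{K/n}.
$$
Throughout, $n$ is large and, for a fixed $\beta>1/(2\alpha+1)$,
$$
n^\beta\le p\le e^{K}.\tag{1.1}
$$
The quantity of interest is the minimax risk under the spectral norm,
$$
\mathcal R(f)=\inf_{\hat F}\sup_{\Sigma\in\mathcal C_\alpha}\mathbb E\|\hat F-f(\Sigma)\|^2 .
$$

Cai, Zhang and Zhou (2010) found the order $\rho^2$ for estimating $\Sigma$ and $\Sigma^{-1}$. Cai and Yuan (2012) attained it without knowledge of $\alpha$, using a block thresholding estimator $\hat\Sigma$. Later adaptive procedures include those of Bien, Bunea and Xiao (2016) and Huang, Ing and Tsay (2026). Hu and Negahban (2017) and Liu and Ren (2020) treated related classes of precision matrices, and Koltchinskii (2022) studied smooth real-valued functionals of a covariance operator. We know of no minimax result for a nonsmooth matrix function of a bandable covariance under the spectral norm.

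Cai and Yuan twice apply a function with a corner to the eigenvalues of $\hat\Sigma$. They take the positive part to obtain a positive semidefinite estimate, and a truncated reciprocal to estimate the inverse. Neither step affects the rate, but both corners lie outside the spectrum of $\Sigma$. What happens when a corner lies inside it?

Operator theory gives an upper bound. A Lipschitz function need not be Lipschitz in the spectral norm (Farforovskaya, 1972; Kato, 1973). A perturbation of size $\varepsilon$ can be amplified by a factor of order at most $\log(1/\varepsilon)$, and by $\log\log(1/\varepsilon)$ in the case of $|x|$ (Aleksandrov and Peller, 2010, 2011). This does not determine the statistical cost, because the perturbations that get amplified are highly structured and an estimator may be able to detect them.

We show that the answer depends on $\alpha$. The table gives the exact order of the risk divided by $\rho^2$. The lower bounds in the last column also assume $\log p=o(K)$.

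| Function | Minimax, $\alpha<1$ | Minimax, $\alpha>1$ | $f(\hat\Sigma)$, any $\alpha$ |
|---|---|---|---|
| Piecewise $C^2$ with a kink in $(M_0^{-1},M_0)$ | $1$ | $(\log\log n)^2$ | $(\log\log n)^2$ |
| Worst 1-Lipschitz function | $1$ | $(\log n)^2$ | $(\log n)^2$ |

The main step is a lower bound for $\alpha>1$. We build a narrowly banded matrix that reproduces an arbitrary small matrix on a set of widely separated directions. The parts of a harmful perturbation can then be placed in different regions of $\Sigma$, where none of them is detectable.

Section 2 describes the two estimators. Section 3 states the results and the main tools. Section 4 discusses some consequences and open cases, and Section 5 contains the proofs.

## 2. The estimators

Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathbb R$. We say that $f\in\mathcal L$ is *kinked* if it is $C^2$ on each of the closed intervals determined by finitely many break points, and $f'$ jumps at some $\tau\in(M_0^{-1},M_0)$. Positive constants $c,C$ may depend on $\alpha,\beta,M_0,M$, and also on $f$ or $\tau$ in statements about a fixed function or point. The Schur product is denoted by $\circ$.

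### 2.1. Block thresholding

Let $\bar\Sigma$ be the sample covariance matrix and $k_0=\lfloor\log p\rfloor$. Cai and Yuan partition $\{1,\dots,p\}^2$ into blocks $B=I\times I'$ whose dimension $d(B)$ doubles with distance from the diagonal. The diagonal blocks are consecutive $k_0\times k_0$ squares, and for an absolute constant $C_*$,
$$
C_*^{-1}|i-j|\le d(B)\le C_*(k_0+|i-j|)\qquad\text{for }(i,j)\in B.\tag{2.1}
$$
The estimator $\hat\Sigma$ retains the diagonal blocks of $\bar\Sigma$. Any other block is retained if $d(B)\le n/\log n$ and
$$
\|\bar\Sigma_B\|>6\sqrt{\|\bar\Sigma_{I\times I}\|\,\|\bar\Sigma_{I'\times I'}\|}\sqrt{(d(B)+\log p)/n},
$$
and is set to zero otherwise. Under (1.1), their Theorem 3.1 gives
$$
\sup_{\mathcal C_\alpha}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\rho^2.\tag{2.2}
$$
The plug-in estimator $f(\hat\Sigma)$ uses none of $\alpha,M_0,M$.

### 2.2. A one-step estimator

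The second estimator is intended for $\alpha<1$. Put $k=\lceil K\rceil$. Split the sample into halves, with sample covariance matrices $\bar\Sigma'$ and $\bar\Sigma''$.

**(a) Lift to overlapping windows.** For $t=0,\dots,\lceil p/k\rceil$, let $I_t=\{1\le i\le p:|i-tk|<k\}$. Let $\chi_t(i)=\cos\{\pi(i-tk)/(2k)\}$ on $I_t$ and $\chi_t=0$ elsewhere. Since $\sum_t\chi_t^2=1$, the map $Jx=(\chi_tx)_t$ is an isometry from $\mathbb R^p$ into $\bigoplus_t\mathbb R^{I_t}$.

Write $A^\oplus=\bigoplus_tA_{I_t\times I_t}$, $S=(\bar\Sigma')^\oplus$ and $Q=I-JJ^T$. Define
$$
Y=J\Sigma J^T+QSQ-S,\qquad \bar Y=J\bar\Sigma''J^T+QSQ-S .
$$
Then $(S+Y)J=J\Sigma$, and hence
$$
g(\Sigma)=J^Tg(S+Y)J\quad\text{for every function }g.\tag{2.3}
$$

**(b) Linearize.** Fix a real, even Schwartz function $\phi$ with integral one whose Fourier transform vanishes outside $[-1,1]$. Let $f_s=f*s^{-1}\phi(\cdot/s)$ and $g=f_\rho$. Let $T$ be the derivative of $A\mapsto g(A)$ at $S$. In an eigenbasis of $S$, the map $T$ multiplies entries by the divided differences of $g$, and this defines it on nonsymmetric matrices too.

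Since $S$ is block diagonal, $T$ acts separately on each product $B$ of two sets of windows. We write $(TZ)_B=T_BZ_B$. Each $T_B$ is self-adjoint for the trace inner product.

**(c) Correct block by block.** Let $D_{l,i}=\{t:\lfloor t/2^l\rfloor=i\}$. For $l\ge0$, let $\mathcal B_l$ consist of the products $D_{l,i}\times D_{l,j}$ such that $|\lfloor i/2\rfloor-\lfloor j/2\rfloor|\le1$ and, if $l\ge1$, also $|i-j|\ge2$. These blocks partition the pairs of windows, in the manner of Cai and Yuan. Each level has at most six blocks in any block row or column.

For $B\in\mathcal B_l$, both sides of $B$ have dimension at most $2^{l+1}k$. Choose a $1/4$-net of the unit sphere on each side, with at most $9^{2^{l+1}k}$ points. For net points $u,v$, let $H_{uv}$ be $T_B(uv^T)$ with the $16^l$ leading terms of its singular value decomposition removed. Put
$$
\Phi_B(Z)=\max_{u,v}|\langle H_{uv},Z\rangle|,\qquad
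\hat Y_B\in\arg\min_Z\big\{(1+l)\|Z\|+\Phi_B(Z-\bar Y_B)\big\}.
$$
Assemble these blocks into a matrix $\hat Y$, and define
$$
\tilde F=J^T\{g(S)+T\hat Y\}J .
$$

The lifting in (a) is a form of IMS localization (Cycon et al., 1987). Fitting a finite family of linear functionals, as in (c), is the idea behind the polyhedral estimates of Juditsky and Nemirovski (2020).

## 3. Optimal rates

The extremal Lipschitz function is explicit. On a Cantor set, put
$$
f_*\Big(1+\sum_{j\ge1}\omega_j3^{-j}\Big)=\frac13\sum_{j\ge1}(-1)^j\omega_j3^{-j},\qquad\omega_j\in\{0,1\}.
$$
Extend $f_*$ affinely across the gaps and by constants outside. We check in Section 5.4 that $f_*\in\mathcal L$. All theorems below assume (1.1).

**Theorem 3.1.** *Let $\alpha>1$. Every kinked $f$ satisfies*
$$
\mathcal R(f)\asymp n^{-2\alpha/(2\alpha+1)}(\log\log n)^2 .
$$
*Moreover,*
$$
\sup_{f\in\mathcal L}\mathcal R(f)\asymp\mathcal R(f_*)\asymp n^{-2\alpha/(2\alpha+1)}(\log n)^2 .
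$$
*Both rates are attained by $f(\hat\Sigma)$.*

**Theorem 3.2.** *Let $0<\alpha<1$. Then*
$$
\sup_{f\in\mathcal L}\ \sup_{\Sigma\in\mathcal C_\alpha}\mathbb E\|\tilde F-f(\Sigma)\|^2\le Cn^{-2\alpha/(2\alpha+1)} .
$$
*For every $f\in\mathcal L$ that is not constant on $[M_0^{-1},M_0]$, we have $\mathcal R(f)\asymp n^{-2\alpha/(2\alpha+1)}$.*

**Theorem 3.3.** *Let $\alpha>0$ and $\log p=o(K)$. The maximum risk of $f(\hat\Sigma)$ over $\mathcal C_\alpha$ is of order $\rho^2(\log\log n)^2$ for every kinked $f$. It is of order $\rho^2(\log n)^2$ for $f=f_*$, and at most of that order uniformly over $\mathcal L$.*

Thus, for kinked functions and for $f_*$, block thresholding is adaptively optimal when $\alpha>1$. Under the conditions of Theorem 3.3 it is suboptimal when $\alpha<1$.

### 3.1. Main strategy

The following heuristic explains the change at $\alpha=1$. The data cannot resolve perturbations of size $\rho=K^{-\alpha}$ that are spread over windows of length $K$. Entries near the diagonal can link different windows, but only with an effective strength of about $1/K$.

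If $\alpha>1$, the links are stronger than the perturbation, and $f$ can combine the errors from many windows. If $\alpha<1$, the windows essentially decouple. Within a single window, the amplified part of a perturbation can be estimated. The next two subsections give the tools that make this precise.

### 3.2. A lower bound in terms of Schur multipliers

For nodes $x_1,\dots,x_r$ and $y_1,\dots,y_r$ with $x_i\ne y_t$, define
$$
L_{ti}=\frac{f(x_i)-f(y_t)}{x_i-y_t},\qquad\|L\|_{\rm m}=\max_{\|X\|\le1}\|L\circ X\| .
$$
Real contractions are convex combinations of orthogonal matrices, so the maximum is attained at an orthogonal matrix.

Fix $\tau\in(M_0^{-1},M_0)$ and $\delta>0$, and put $q=n^\delta$. Call the nodes *admissible* if
$$
r\le q,\qquad|x_i-\tau|,\ |y_t-\tau|\le q^4\rho,\qquad|x_i-y_t|\ge q^2\rho\quad\text{for all }i,t .
$$
Let $\Gamma_n(f)$ be the maximum of $\|L\|_{\rm m}$ over admissible nodes.

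**Theorem 3.4.** *Let $\delta>0$ be sufficiently small in terms of $\alpha$ and $\beta$. For large $n$, the following hold for every $f\in\mathcal L$ with $\Gamma_n(f)\ge1$.*

*(i) If $\alpha>1$, then $\mathcal R(f)\ge c\rho^2\Gamma_n(f)^2$.*

*(ii) If $\alpha>0$ and $\log p=o(K)$, then $\sup_{\mathcal C_\alpha}\mathbb E\|f(\hat\Sigma)-f(\Sigma)\|^2\ge c\rho^2\Gamma_n(f)^2$.*

**Lemma 1.** *Fix $\delta>0$ with $q^4\rho\to0$. If $f$ is kinked at $\tau$, then $\Gamma_n(f)\ge c\log\log n$. For $\tau=1$, we have $\Gamma_n(f_*)\ge c\log n$. The constants may depend on $\delta$.*

The first bound is the classical triangular truncation example. For general Lipschitz functions, Aleksandrov and Peller (2011) give an example with amplification of order $\sqrt{\log(1/\varepsilon)}$. The function $f_*$ gives the full logarithm, although we claim no priority for this deterministic fact.

### 3.3. Perturbation inequalities

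Aleksandrov and Peller (2011) proved that, for symmetric $A\ne A'$,
$$
\big\||A|-|A'|\big\|\le C\|A-A'\|\log\Big(2+\log\frac{\|A\|+\|A'\|}{\|A-A'\|}\Big).\tag{3.1}
$$
The next lemma is a standard consequence of the frequency decomposition of Peller (1985). Its proof is included for completeness.

**Lemma 2.** *For $f\in\mathcal L$, the function $g=f_\rho$ is $C$-Lipschitz and $\|f-g\|_\infty\le C\rho$. For symmetric $S,Y$ and $R=1+\|S\|+\|Y\|$,*
$$
\|g(S+Y)-g(S)\|\le C\|Y\|\log(eR/\rho),\qquad
\|g(S+Y)-g(S)-Dg(S)[Y]\|\le C\|Y\|^2/\rho .
$$

**Lemma 3** (Nazarov and Peller, 2009). *Let $g$ be Lipschitz and let $u,v$ be unit vectors. The $j$th singular value of the matrix with entries*
$$
u_t\,\frac{g(x_i)-g(y_t)}{x_i-y_t}\,v_i
$$
*is at most $C\|g\|_{\rm Lip}/j$, where $C$ is an absolute constant.*

For smooth $g$, coinciding nodes are covered by continuity.

## 4. Discussion

If $f'$ is Lipschitz, then $f(\hat\Sigma)$ attains the rate $\rho^2$ for every $\alpha$; this is part of the argument in Section 5.2. Continuity of $f'$ is not enough. In the definition of $f_*$, replace $(-1)^j$ by $(-1)^jj^{-1/2}$. The divided differences on the Cantor set then tend to zero uniformly at small distances. Whitney's extension theorem gives a compactly supported $C^1$ extension, which we scale to lie in $\mathcal L$. The proof of Lemma 1 yields $\Gamma_n\ge c\sqrt{\log n}$ for this function. Its minimax risk is therefore at least $c\rho^2\log n$ when $\alpha>1$.

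Several questions remain open. At $\alpha=1$ we determine the risk of the plug-in estimator but not the minimax risk. The estimator $\tilde F$ depends on $\alpha$ and uses exponentially large nets, and we do not claim an adaptive or polynomial-time version. We have also not treated dimensions outside (1.1).

## 5. Proofs

We first prove Theorem 3.4, then Theorems 3.1–3.3, and finally Lemmas 1 and 2.

Two standard Gaussian bounds are used. Let $\bar\Sigma$ be a sample covariance matrix with $\nu$ degrees of freedom. For a set $I$ of $d$ coordinates, with probability at least $1-2e^{-x^2/2}$,
$$
\|\bar\Sigma_{I\times I}-\Sigma_{I\times I}\|\le\|\Sigma\|(2\varepsilon+\varepsilon^2),\qquad\varepsilon=(\sqrt d+x)/\sqrt\nu\tag{5.1}
$$
(Davidson and Szarek, 2001). For a fixed matrix $W$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$
|\langle W,\bar\Sigma-\Sigma\rangle|\le C\|\Sigma\|\,\|W\|_F\big(\sqrt{x/\nu}+x/\nu\big).\tag{5.2}
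$$

### 5.1. Proof of Theorem 3.4

The proof rests on two lemmas. The first computes the effect of a perturbation on $f(\Sigma)$.

**Lemma 4.** *Let $f\in\mathcal L$ and $|x_i-y_t|\ge\gamma>0$ for all $i,t$. Let $U$ be an orthogonal $r\times r$ matrix, $\Sigma_0$ a symmetric matrix and $\Pi$ a coordinate projection. Suppose that $u_1,\dots,u_r,v_1,\dots,v_r$ are orthonormal and that vectors $\psi_1,\dots,\psi_r$ satisfy*
$$
\Pi v_t=v_t,\quad\Sigma_0v_t=y_tv_t,\quad\Pi\psi_i=0,\quad u_t^T\psi_i=U_{ti},\quad\|(\Sigma_0-x_iI)\psi_i\|\le\eta .
$$
*For $a>0$, put*
$$
\Sigma=\Sigma_0+a\sum_t(u_tv_t^T+v_tu_t^T).\tag{5.3}
$$
*Choose a unit vector $b$ such that $z=(L\circ U)b$ has length $\|L\circ U\|$, and let $\psi=\sum_ib_i\psi_i$. Then*
$$
\Big\|\Pi f(\Sigma)\psi-a\sum_tz_tv_t\Big\|\le e_0:=\sqrt r\,\eta+2ra^2/\gamma .
$$

*Proof.* By the spectral theorem, $\|(f(\Sigma)-f(x)I)w\|\le\|(\Sigma-xI)w\|$ for all $x$ and $w$. Fix $i$. Put $c_t=aU_{ti}/(x_i-y_t)$ and $\tilde\psi=\psi_i+\sum_tc_tv_t$, so that $\|c\|_2\le a/\gamma$. Direct calculation gives
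$$
(\Sigma-x_iI)\tilde\psi=(\Sigma_0-x_iI)\psi_i+a\sum_tc_tu_t,\qquad(\Sigma-y_tI)v_t=au_t .
$$
Hence $f(\Sigma)\psi_i=f(\Sigma)\tilde\psi-\sum_tc_tf(\Sigma)v_t$ differs from
$$
f(x_i)\psi_i+\sum_tc_t\{f(x_i)-f(y_t)\}v_t=f(x_i)\psi_i+a\sum_tL_{ti}U_{ti}v_t
$$
by at most $\eta+a\|c\|_2+a\|c\|_1\le\eta+2\sqrt r\,a^2/\gamma$. Apply $\Pi$ and sum over $i$, using $\|b\|_1\le\sqrt r$. ∎

The second lemma is an Assouad argument of the kind used by Cai, Zhang and Zhou (2010).

**Lemma 5.** *Let $P_1,\dots,P_r$ be disjoint sets of $k\ge K$ coordinates, and let $\Pi$ project onto their union. For signs $\theta=(\theta_j)$, put $v_t=k^{-1/2}\sum_{j\in P_t}\theta_je_j$. Suppose that the hypotheses of Lemma 4 hold for every $\theta$, with all other objects independent of $\theta$. Suppose also that $a\le\rho/(4M_0)$ and that every matrix $\Sigma_\theta$ in (5.3) lies in $\mathcal C_\alpha$. Then*
$$
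\|\psi\|\,\mathcal R(f)^{1/2}\ge\tfrac12a\|L\circ U\|-e_0 .
$$

*Proof.* Take $\mu=0$. If $\theta$ and $\theta'$ differ in one sign, then
$$
\|\Sigma_\theta-\Sigma_{\theta'}\|_F^2=8a^2/k\le1/(2M_0^2n).
$$
Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence between the two samples is at most $1/4$. Their total variation distance is therefore below $1/2$.

For $j\in P_t$, coordinate $j$ of $a\sum_tz_tv_t$ is $az_t\theta_j/\sqrt k$. By the two-point bound, any estimate of this coordinate has mean squared error at least $a^2z_t^2/(4k)$, on average over $\theta$. Sum over $j$ and apply this to the estimate $\Pi\hat F\psi$. For some $\theta$,
$$
\mathbb E_\theta\Big\|\Pi\hat F\psi-a\sum_tz_tv_t\Big\|^2\ge a^2\|z\|^2/4 .
$$
Lemma 4 and Minkowski's inequality complete the proof. ∎

Now choose $\delta$ so small that
$$
q=o(K),\qquad qK=o(n^\beta),\qquad q^{\alpha+9}\rho\to0,\qquad\text{and, if }\alpha>1,\quad q^{\alpha+9}K\rho\to0 .\tag{5.4}
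$$
The last condition can be met because $K\rho=K^{1-\alpha}$. Take admissible nodes and an orthogonal $U$ with $\|L\circ U\|=\Gamma_n(f)$. Put $\epsilon=q^4\rho$, $\gamma=q^2\rho$ and $a=c_1\rho$, where $c_1$ is a small constant. Then
$$
2ra^2/\gamma=o(\rho).\tag{5.5}
$$

#### 5.1.1. The construction for part (i)

Let $m=\lceil K/r\rceil$ and $k=rm$, so that $K\le k\le2K$. Divide the first $4rk\le p$ coordinates into $r$ consecutive *windows*. Each window consists of $m$ consecutive *cells* of $4r$ coordinates, so there are $k$ cells in all.

Each cell contains $r$ coordinates of each of four types: *probe*, *reservoir*, *vertex* and *edge*. The coordinates of each type are labelled by a *channel* $i=1,\dots,r$ and are listed consecutively, in the stated order of types.

Define $\Sigma_0$ as follows, with $h=c_2r^{-\alpha}$ for a small constant $c_2$.

- The probes in window $t$ have variance $y_t$. Every other coordinate has variance $\tau$.
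- In a cell of window $t$, each reservoir coordinate has covariance $U_{ti}(x_i-\tau)$ with the vertex of channel $i$. Call this reservoir-by-vertex matrix $V$.
- In every cell but the last of all $k$, the edge of channel $i$ has covariance $-h$ with the vertex of channel $i$ in that cell, and covariance $h$ with the vertex of channel $i$ in the next cell. Call this edge-by-vertex matrix $hD$.
- All other covariances are zero.

The vertices of each channel thus form a path through all the windows. Auxiliary coordinates play a similar role in the perturbation gadgets of Kempe, Kitaev and Regev (2006).

Let $P_t$ be the set of $k$ probes in window $t$. Let $u_t$ be the unit vector equal to $k^{-1/2}$ on the $k$ reservoir coordinates of window $t$. Define $v_t$ and $\Sigma_\theta$ as in Lemma 5.

#### 5.1.2. Membership in $\mathcal C_\alpha$

The off-diagonal entries of $\Sigma_0$ lie within distance $4r$ of the diagonal. By (5.4), their absolute row sums are at most $r\epsilon+2h\le3h$ for large $n$. The perturbation in (5.3) lies within distance $4k$ of the diagonal and has absolute row sums at most $a$.

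For small $c_1,c_2$,
$$
3h\le\tfrac12M(4r)^{-\alpha},\qquad a\le\tfrac12M(4k)^{-\alpha},\qquad a\le\rho/(4M_0).
$$
The first two inequalities give the decay condition. The eigenvalue condition follows from $\|\Sigma_\theta-\tau I\|\le3h+\epsilon+a\le4c_2$, again for small $c_2$.

#### 5.1.3. Approximate eigenvectors

Let $w_i$ be the unit vector equal to $k^{-1/2}$ on the $k$ vertices of channel $i$. Let $\bar u_i=\sum_tU_{ti}u_t$; these vectors are orthonormal.

The matrix $D$ is a direct sum of difference matrices of paths on $k$ points. Its kernel is spanned by the $w_i$, and its least nonzero singular value is $2\sin\{\pi/(2k)\}\ge2/k$. From the definition of $V$,
$$
Vw_i=(x_i-\tau)\bar u_i,\qquad\|V\|\le\sqrt r\,\epsilon .
$$
It follows that $w_j^TV^T\bar u_i=(x_i-\tau)\mathbb 1\{i=j\}$. Hence $(x_i-\tau)w_i$ is the orthogonal projection of $V^T\bar u_i$ onto $\ker D$. The remainder lies in the range of $D^T$ and has norm at most $\|V\|$. So there is a vector $\xi_i$, supported on the edges, with
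$$
V^T\bar u_i+hD^T\xi_i=(x_i-\tau)w_i,\qquad\|\xi_i\|\le\frac{\sqrt r\,\epsilon k}{2h}.
$$

Set $\psi_i=\bar u_i+w_i+\xi_i$. The reservoir, vertex and edge components of $(\Sigma_0-\tau I)\psi_i$ are $(x_i-\tau)\bar u_i$, $(x_i-\tau)w_i$ and $hDw_i=0$, respectively. Therefore
$$
(\Sigma_0-x_iI)\psi_i=-(x_i-\tau)\xi_i .
$$
The hypotheses of Lemma 4 hold with $\eta=\epsilon\max_i\|\xi_i\|$. By (5.4),
$$
\sqrt r\max_i\|\xi_i\|\le Cq^{\alpha+5}K\rho\to0,\qquad\sqrt r\,\eta\le C(q^{\alpha+9}K\rho)\,\rho=o(\rho).
$$
The first bound gives $\|\psi\|\le\sqrt2+o(1)\le2$. The second, together with (5.5), gives $e_0=o(\rho)$. Lemma 5 now yields
$$
2\,\mathcal R(f)^{1/2}\ge\tfrac12c_1\rho\,\Gamma_n(f)-o(\rho),
$$
which proves (i).

#### 5.1.4. Proof of part (ii)

Let $k=\lceil K\rceil$. On the first $r$ coordinates, let $\Sigma_0$ equal $U\operatorname{diag}(x_i)U^T$. Elsewhere let it be diagonal, with variance $y_t$ at coordinate $k+t$ and $\tau$ at all remaining coordinates.

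Take $u_t=e_t$, $v_t=e_{k+t}$ and $\psi_i=\sum_tU_{ti}e_t$, and let $\Pi$ project onto the coordinates $k+1,\dots,k+r$. Lemma 4 applies with $\eta=0$ and $\|\psi\|=1$. The row-sum argument of Section 5.1.2 shows that the matrix $\Sigma$ in (5.3) lies in $\mathcal C_\alpha$. Also $\|\Sigma-\tau I\|\to0$.

By (2.1), all blocks that meet $\{1,\dots,r\}^2$ lie in $\{1,\dots,j_1\}^2$, for some multiple $j_1$ of $k_0$ with $j_1=O(r+k_0)=o(K)$. Let $B=I\times I'$ be any other off-diagonal block. Either $\Sigma_B=0$, or $\|\Sigma_B\|\le a$ and $d(B)\ge k/C_*$. For small $c_1$, both cases give
$$
\|\Sigma_B\|\le0.1\,\tau\sqrt{d(B)/n}.
$$

Apply (5.1) to $I\cup I'$ with $x^2=6\log p$, and note that $\sqrt{2d}+x\le\sqrt{8(d+\log p)}$. With probability at least $1-2/p$, every such block with $d(B)\le n/\log n$ satisfies
$$
\|\bar\Sigma_B-\Sigma_B\|\le5.7\,\tau\sqrt{(d(B)+\log p)/n}.
$$
On the same event, $\|\bar\Sigma_{I\times I}\|$ and $\|\bar\Sigma_{I'\times I'}\|$ are $\tau+o(1)$ uniformly. All these blocks are therefore set to zero.

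On this event $\hat\Sigma$ is a direct sum across the index $j_1$, and so is $f(\hat\Sigma)$. Since $r\le j_1<k$, we have $\Pi f(\hat\Sigma)\psi=0$. Lemma 4 and (5.5) give
$$
\|f(\hat\Sigma)-f(\Sigma)\|\ge\|\Pi f(\Sigma)\psi\|\ge c_1\rho\,\Gamma_n(f)-o(\rho).\qquad∎
$$

### 5.2. Proofs of Theorems 3.1 and 3.3

The lower bounds follow from Theorem 3.4 and Lemma 1. For the upper bounds, assume $f(0)=0$ and write $\Delta=\|\hat\Sigma-\Sigma\|$.

If $\Delta>1$, then
$$
\|f(\hat\Sigma)-f(\Sigma)\|\le\|\hat\Sigma\|+\|\Sigma\|\le(1+2M_0)\Delta .
$$
If $\Delta\le1$, Lemma 2 gives $\|f(\hat\Sigma)-f(\Sigma)\|\le C\rho+C\Delta\log n$. With (2.2), this proves the bound $C\rho^2(\log n)^2$ uniformly over $\mathcal L$.

Now let $f$ be kinked and $\Delta\le1$. Both spectra lie in $[-1,M_0+1]$. On this interval, $f$ is a finite linear combination of functions $|x-\tau_j|$ plus a compactly supported function $f_0$ with Lipschitz derivative.

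We have $\int|s\hat f_0(s)|\,ds<\infty$ by Cauchy–Schwarz and Plancherel, and $\|e^{is\hat\Sigma}-e^{is\Sigma}\|\le|s|\Delta$. So $f_0$ contributes at most $C\Delta$. By (3.1), each absolute value contributes at most $C\Delta\log\log n$ when $\Delta\ge\rho^2$, and at most $C\sqrt\Delta\le C\rho$ otherwise. Another application of (2.2) completes the proof. ∎

### 5.3. Proof of Theorem 3.2

#### 5.3.1. The linearization error

For $i\in I_t$, the entry of $\Sigma^\oplus J-J\Sigma$ in row $(t,i)$ and column $j$ is $\sigma_{ij}\{\chi_t(j)-\chi_t(i)\}$. The absolute row sums are at most
$$
\frac\pi{2k}\max_i\sum_j|\sigma_{ij}|\min(|i-j|,k)\le\frac{\pi M}{2k}\sum_{s=1}^ks^{-\alpha}\le\frac{\pi M}{2(1-\alpha)}\,k^{-\alpha}.
$$
This is the only place where $\alpha<1$ is needed. Each index lies in at most two windows, so the column sums are at most twice this bound. Thus $\|\Sigma^\oplus J-J\Sigma\|\le C\rho$.

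Let $\zeta=\|S-\Sigma^\oplus\|$. By (5.1), a union bound over windows and $\log p\le K$, we have $\mathbb E\zeta^4\le C\rho^4$. The matrix $E=SJ-J\Sigma$ satisfies $\|E\|\le C\rho+\zeta$. Decomposing $S$ with the projections $JJ^T$ and $Q$ gives
$$
Y=-JJ^TEJ^T-QEJ^T-JE^TQ,\qquad\text{so}\qquad\|Y\|\le C(\rho+\zeta).
$$
By (2.3) and Lemma 2,
$$
\|\tilde F-f(\Sigma)\|\le C\rho+C(\rho+\zeta)^2/\rho+\|T(\hat Y-Y)\| .\tag{5.6}
$$
The first two terms have $L^2$ norm at most $C\rho$.

#### 5.3.2. The size of the blocks

We claim that
$$
\|Y_B\|\le C2^{-l\alpha}(\rho+\zeta)\qquad\text{for }B\in\mathcal B_l .\tag{5.7}
$$
For $l=0$, this follows from the bound on $\|Y\|$.

For $l\ge1$, each pair of windows $(s,t)$ in $B$ has $|s-t|\ge2^l+1\ge3$. The matrix $Q$ is block tridiagonal, so $QSQ-S$ vanishes on $B$ and $Y_B=(J\Sigma J^T)_B$. This block involves only entries $\sigma_{ij}$ with $|i-j|\ge(2^l-1)k\ge2^{l-1}k$. Bounding row and column sums gives $\|Y_B\|\le M(2^{l-1}k)^{-\alpha}$, which proves (5.7).

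#### 5.3.3. Bounding the estimation error

Let $B\in\mathcal B_l$. Lemma 3, applied in an eigenbasis of $S$, shows that
$$
\|T_B(uv^T)-H_{uv}\|_{\rm tr}\le C(1+l),\qquad\|H_{uv}\|_F\le C4^{-l},
$$
where $\|\cdot\|_{\rm tr}$ is the trace norm. Since $u^T(T_BZ)v=\langle T_B(uv^T),Z\rangle$, the net argument gives, for every $Z$,
$$
\|T_BZ\|\le C\{(1+l)\|Z\|+\Phi_B(Z)\}.
$$
Take $Z=\hat Y_B-Y_B$. The triangle inequality and the minimizing property of $\hat Y_B$ yield
$$
\|T_B(\hat Y_B-Y_B)\|\le C\{(1+l)\|Y_B\|+\Phi_B(\bar Y_B-Y_B)\}.\tag{5.8}
$$

Condition on the first half of the sample, which fixes all the $H_{uv}$. We have $\bar Y-Y=J(\bar\Sigma''-\Sigma)J^T$. Hence each $\langle H_{uv},\bar Y_B-Y_B\rangle$ equals $\langle W,\bar\Sigma''-\Sigma\rangle$ for a fixed matrix $W$ with $\|W\|_F\le C4^{-l}$. At level $l$ there are at most $\exp(C2^lK)$ such functionals, because $\log p\le K$. By (5.2), a union bound and integration,
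$$
\Big(\mathbb E\max_{B\in\mathcal B_l}\Phi_B(\bar Y_B-Y_B)^2\Big)^{1/2}\le C4^{-l}\Big(\sqrt{2^lK/n}+2^lK/n\Big)\le C2^{-l}\rho .\tag{5.9}
$$

The norm compression inequality (Cai and Yuan, 2012, Theorem 3.4) bounds the norm of a partitioned matrix by the norm of the matrix of its block norms. Applied to each level separately, it gives
$$
\|T(\hat Y-Y)\|\le6\sum_l\max_{B\in\mathcal B_l}\|T_B(\hat Y_B-Y_B)\| .
$$
By (5.7)–(5.9) and Minkowski's inequality, the right side has $L^2$ norm at most
$$
C\rho\sum_{l\ge0}\{(1+l)2^{-l\alpha}+2^{-l}\}\le C\rho .
$$
With (5.6), this proves the upper bound.

#### 5.3.4. The lower bound

Choose $x_1,y_1\in(M_0^{-1},M_0)$ with $f(x_1)\ne f(y_1)$, and let $k=\lceil K\rceil$. Let $\Sigma_0$ be diagonal, with variance $y_1$ on $P_1=\{1,\dots,k\}$ and $x_1$ elsewhere. Let $u_1=\psi_1$ be the uniform unit vector on $\{k+1,\dots,2k\}$.

Lemma 5 applies with $r=1$, $U=1$, $\eta=0$, $\gamma=|x_1-y_1|$ and $a=c_1\rho$ for small $c_1$. Here $L$ is a nonzero constant and $e_0=O(\rho^2)$. Hence $\mathcal R(f)\ge c\rho^2$. ∎

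### 5.4. Proof of Lemma 1

*Kinked functions.* Near $\tau$,
$$
f(x)=f(\tau)+\kappa_0(x-\tau)+\kappa_1|x-\tau|+O\big((x-\tau)^2\big),\qquad\kappa_1\ne0 .
$$
Take $r=\lfloor\log_2q\rfloor$, $x_i=\tau+q^2\rho4^i$ and $y_t=\tau-q^2\rho4^t$. These nodes are admissible, and
$$
L_{ti}=\kappa_0+\kappa_1\frac{4^i-4^t}{4^i+4^t}+O(q^4\rho).
$$
Let $X_{ti}=1/\{\pi(i-t)\}$ off the diagonal and $X_{ii}=0$. Hilbert's inequality gives $\|X\|\le1$, and $\mathbf 1^TX\mathbf 1=0$. For $i\ne t$, the fraction above has the sign of $i-t$ and modulus at least $3/5$. Therefore
$$
\|L\|_{\rm m}\ge\frac{|\mathbf 1^T(L\circ X)\mathbf 1|}r\ge\frac{\frac35|\kappa_1|-o(1)}{\pi r}\sum_{i\ne t}\frac1{|i-t|}\ge c\log r\ge c'\log\log n .
$$

*The function $f_*$.* Suppose that two points of the Cantor set first differ in digit $j$. In both the argument and the value of $f_*$, the later digits contribute at most half as much as digit $j$. The divided difference therefore lies in
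$$
(-1)^j\,[1/9,\,1].\tag{5.10}
$$
In particular, $f_*\in\mathcal L$.

Let $j_0$ be the least integer with $3^{-j_0}\le q^4\rho$. Put $N=\lfloor\log_3q\rfloor$ and $r=2^N$. For $\omega\in\{0,1\}^N$, take
$$
x_\omega=1+\sum_{j=1}^N\omega_j3^{-j_0-j},\qquad y_\omega=x_\omega+3^{-j_0-N-1}.
$$
These nodes lie in the Cantor set, within $q^4\rho$ of $1$. They satisfy $|x_\omega-y_{\omega'}|\ge3^{-j_0-N-1}\ge q^3\rho/9$, so they are admissible for large $n$.

Let $A_j$ have entry $2^{j-N}$ at each pair $(\omega,\omega')$ that first differs in position $j$, and zero elsewhere. Every row of $A_j$ sums to one. Consider a Walsh character whose last nontrivial factor is in position $s$, with $s=0$ for the constant character. It is an eigenvector of $A_j$ with eigenvalue $0$ if $j<s$, eigenvalue $-1$ if $j=s$, and eigenvalue $1$ if $j>s$. Hence
$$
X=\sum_{j=1}^N(-1)^{j_0+j}A_j\qquad\text{satisfies}\qquad\|X\|\le2 .
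$$
By (5.10), $L\circ X\ge\frac19\sum_jA_j$ entrywise, so $\|L\circ X\|\ge N/9$. Thus $\|L\|_{\rm m}\ge N/18\ge c\log n$. ∎

### 5.5. Proof of Lemma 2

The bounds $\|f-f_s\|_\infty\le Cs$ and $\|f_s'\|_\infty\le C$ follow from the definition of $f_s$. Let $N$ be the least integer with $s:=2^N\rho\ge R$, and write
$$
g=f_s+\sum_{j=0}^{N-1}h_j,\qquad h_j=f_{2^j\rho}-f_{2^{j+1}\rho}.
$$
The function $h_j$ is entire of exponential type at most $\sigma_j=(2^j\rho)^{-1}$, and $\|h_j\|_\infty\le C/\sigma_j$.

Bernstein's inequality bounds the $m$th Taylor coefficient of $h_j$ by $\sigma_j^m\|h_j\|_\infty/m!$. For unit vectors $u,v$, the function $z\mapsto u^Th_j(S+zY)v$ is therefore entire of type at most $\sigma_j\|Y\|$. On the real line it is bounded by $\|h_j\|_\infty$. A second application of Bernstein's inequality gives, for real $z$,
$$
\Big\|\frac{d^m}{dz^m}h_j(S+zY)\Big\|\le C\sigma_j^{m-1}\|Y\|^m,\qquad m=1,2 .
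$$

Similarly, $\|f_s^{(m)}\|_\infty\le Cs^{1-m}$ for all $m\ge1$. For $0\le z\le1$ we have $\|S+zY\|\le s$. Differentiating the power series of $f_s$ thus gives the same two bounds with $\sigma_j$ replaced by $1/s$.

After summation over $j$, the first derivative of $g(S+zY)$ on $[0,1]$ has norm at most $C(N+1)\|Y\|$, and the second has norm at most $C\|Y\|^2/\rho$. Since $N+1\le C\log(eR/\rho)$, Taylor's formula completes the proof. ∎
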